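\documentclass[11pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amssymb,amsmath}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\dn}{\mathcal{D}_n}
\newcommand{\err}{\operatorname{err}}

\title{When Does a Graft Take?\\ Arbitrary Estimators on the Leaves of a Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\setlength{\parindent}{0pt}
\setlength{\parskip}{7pt}
\maketitle

\begin{abstract}
A grafted tree fits an estimator of one's choice, the scion, on each leaf of a regression tree grown from the same data. It has been claimed that every consistent scion gives a consistent graft. This is shown to be false for CART in every dimension $p$, and for $p=1$ even when the scion is minimax optimal. The guarantee that does suffice on all trees is then determined exactly. It is a series condition, which asks that the scion fail on $N$ points with probability slightly below $N^{-2p}$. Lastly, a wrapper is given under which any scion with rate $N^{-\gamma}$, $0<\gamma<1$, keeps its rate on all trees at once, with no held-out data and no logarithmic loss.
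\end{abstract}

\section{Introduction}

This paper asks what must be known about an estimator before it can be trusted on the leaves of a tree that has already seen the data.

The question comes from Waltz \cite{waltz}, who proposes growing a shallow CART and then training an arbitrary non-parametric regressor, a ``scion'', in each leaf. The appeal is that the two parts can be chosen separately: the tree finds structure, and the scion supplies consistency. Theorem 3 of \cite{waltz} states that a scion with risk at most $r(N)\to0$ on $N$ points from any compact set gives a consistent forest once the leaf size $k$ diverges. Its proof conditions on the partition and obtains the bound $r(k)$. Given the partition, however, the points of a leaf are no longer an i.i.d.\ sample. One might expect this to be harmless in large leaves. It is not.

The literature deals with this dependence in two ways. The first is honesty, where the leaves are fitted on held-out responses \cite{athey,wagerathey,bladt}. The second is a uniform deviation bound for a particular leaf estimator. Nobel \cite{nobel} treats histograms and polynomial fits, and Chaudhuri et al.\ \cite{chaudhuri} piecewise polynomials. Wager and Walther \cite{walther} control leaf means in the supremum norm over all balanced trees, at the price of logarithmic factors in $n$. Recent work in this direction \cite{bettinger,xu} also concerns leaf means. For an estimator known only through its guarantee, the available tool is a union bound over all possible selections, as in adaptive data analysis \cite{dwork}. Taken over all boxes, it loses a power of $n$, whatever the size of the leaf.

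There are also negative results, which trace inconsistency to cells that do not shrink \cite{biau} or to cells with boundedly many points \cite{cattaneo,chetverikov}. Neither cause is at work below. In our counterexample the regression function is constant, every leaf is large, and an honest graft would be consistent.

As far as we know, the question has not been answered for general scions. We show the following.
\begin{enumerate}
\item CART can reject a consistent scion, in every dimension and for all leaf sizes $k\to\infty$, $k=o(n)$. For Gaussian noise on the line, the critical exponent is that of the parametric rate $1/N$.
\item A bound $\delta(N)$ on the failure probability of the scion guarantees consistency on all trees if and only if an explicit series converges. The borderline is $N^{-2p}(\log N)^{-1}(\log\log N)^{-p}$.
\item The bound $r(k)$ can be recovered up to a constant for every non-parametric polynomial rate, by changing only the way the scion is called inside each leaf.
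\end{enumerate}

Several ingredients are borrowed: rounding boxes inwards and outwards \cite{walther}, approximating trees by dyadic boxes \cite{donoho,chatterjee}, first-moment bounds for packings of random boxes \cite{coffman}, and raising confidence by medians \cite{nemirovsky,minsker}. The main additions are a count of the families of dyadic boxes that a tree can separate (Lemma 1), and a description of the leaves that CART grows on noise (Lemma 4).

\textbf{Composition of the paper}: Section 2 fixes the setting and states the results. Section 3 gives examples, and Section 4 lists what remains open. All proofs are in the Appendix.

\section{Theoretical Results}

\subsection{Tools, Assumptions and Notation}

The sample $\dn$ consists of $n$ independent copies of $(X,Y)$, where
\[
Y=m(X)+\varepsilon,\qquad X\sim\mathcal U[0,1]^p,
\]
and $\varepsilon$ is centred, has finite variance and is independent of $X$. The dimension $p$ is fixed. We write $\lambda$ for Lebesgue measure, $\|\cdot\|$ for the $L^2(\lambda)$ norm, and $N(A)$ and $\bar Y_A$ for the number of sample points in $A$ and their mean response. Positive constants $c,C$ may change from line to line. They depend only on $p$ and on quantities held fixed in the statement at hand.

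A \emph{box} is a product of non-degenerate subintervals of $[0,1]$. A \emph{tree} $T$ is a partition of the cube into $|T|$ boxes, its leaves, by recursive axis-parallel cuts. A \emph{dyadic box of level $h$} is a product of dyadic intervals with volume $2^{-h}$. Inclusions involving dyadic boxes are understood up to boundaries.

A \emph{scion} is a measurable rule that turns a finite unordered sample $S$, possibly empty, into a function $\hat\mu(\cdot;S)$. Its error on a box $A$ is
\[
\err(A,S)=\frac1{\lambda(A)}\int_A\big(\hat\mu(x;S)-m(x)\big)^2dx .
\]
Let $S_N^A$ denote $N$ independent draws of $(X,Y)$ given $X\in A$. The scion has \emph{rate} $r$ if $\E\err(A,S_N^A)\le r(N)$ for all $A$ and $N$. Except in Theorem 3, we impose

\textbf{Assumption 1}: \textit{The function $m$ and the scion take values in $[0,1]$.}

\subsection{Grafted Forests}

The \emph{graft} onto a tree $T$ is
\[
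t_T(x)=\hat\mu\big(x;\{(X_i,Y_i):X_i\in A\}\big),\qquad x\in A\in T .
\]
A grafted forest $\hat m$ averages finitely or infinitely many such grafts, each built from a subsample of size $a_n$ drawn without replacement. Jensen's inequality gives
\begin{equation}\label{forest}
\big(\E[t_T(X)-m(X)]\big)^2\le \E\|\hat m-m\|^2\le\E\|t_T-m\|^2 .
\end{equation}
A subsample is again i.i.d., so we state our results for one tree on $n$ points. The upper bounds concern the right side of \eqref{forest} and the lower bounds the left side. Both therefore hold for forests of any size, with $a_n$ in place of $n$.

\subsubsection{Tree algorithms}

The first algorithm is that of \cite{waltz}, where our $k$ is written $\alpha_nq_n$. We enforce the leaf size in the usual way, as \texttt{min\_samples\_leaf} does in \texttt{scikit-learn}.

\textbf{Algorithm (C*)}: Grafting onto CART:
\begin{enumerate}
\item In each node with at least $2k$ points, draw a non-empty set of features independently of the data.
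\item Among the midpoint cuts in these features that leave at least $k$ points on both sides, make the one with the smallest residual sum of squares.
\item When all nodes have fewer than $2k$ points, return $t_T$.
\end{enumerate}

The second algorithm accepts any tree, however it was obtained, and leaves its cuts in place.

\textbf{Algorithm (D)}: Dyadic grafting, with an integer parameter $b$:
\begin{enumerate}
\item Sort the observations into $2b-1$ groups by their index modulo $2b-1$.
\item Decompose each side of each leaf into its maximal dyadic intervals. Their products are the \emph{pieces} of the leaf, and they partition it up to a null set.
\item On each piece, train the scion once for each group, on the points of that group in the piece. Return the pointwise median $\tilde t_T$ of these fits.
\end{enumerate}

At most $n$ pieces contain data, and each observation enters exactly one fit.

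\subsection{Grafting, theoretical results}

\subsubsection{Algorithm (C*)}

Any scion can be altered on a rare event so that CART rejects it.

\textbf{Theorem 1}: \textit{Let $\varepsilon\sim N(0,1)$ and $0<\beta<1/(2p-1)$. For every scion $\hat\mu_0$ there is a scion $\hat\mu$ with the following properties.}
\begin{enumerate}
\item[(a)] \textit{For every box $A$ and every $1$-Lipschitz $m$, the two scions differ on $S_N^A$ with probability at most $CN^{-\beta/2}$. If $p=1$, the probability is at most $CN^{-3\beta/4}$, and at most $CN^{-\beta}$ when $m=0$.}
\item[(b)] \textit{If $m=0$, $k\to\infty$ and $k=o(n)$, then} Algorithm (C*) \textit{with the scion $\hat\mu$ satisfies}
\[\liminf_{n\to\infty}\E[t_T(X)]>0 .\]
\end{enumerate}

The scion $\hat\mu$ does not depend on $n$ or $k$, and its risk exceeds that of $\hat\mu_0$ by at most the probability in (a). When $m=0$, part (a) holds conditionally on the design, and hence on every compact set of positive volume. Taking $\hat\mu_0=0$ thus disproves \cite[Theorem 3]{waltz}.

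The scion is built to fail, and the point is that its risk does not reveal this. For $p=1$ and $\beta>8/9$, the added risk is $o(N^{-2/3})$ uniformly over the Lipschitz class, whose minimax risk has order $N^{-2/3}$ \cite{stone}. So if $\hat\mu_0$ is asymptotically minimax, then so is $\hat\mu$, with the same leading constant.

The reason behind the theorem is that a CART cut is a local optimum. Read inwards from the cut, the partial sums of the responses stay on one side of a nearly horizontal line. An i.i.d.\ sample of noise rarely does this, so a scion can recognise that it is sitting in a CART leaf. On the line, the resulting exponent cannot be improved.

\textbf{Proposition 1}: \textit{Let $p=1$, $m=0$, $\varepsilon\sim N(0,1)$, $k\to\infty$ and $k=o(n)$. If $\gamma>1$, then} Algorithm (C*) \textit{is consistent for every scion with rate $O(N^{-\gamma})$. If $\gamma<1$, it is inconsistent for some scion with that rate.}

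No estimator has risk $o(1/N)$ uniformly even over constant functions $m$. A useful hypothesis must therefore control something other than the mean error.

\subsubsection{Arbitrary trees}

Let $\delta:\{0,1,\dots\}\to(0,1]$ be non-increasing. Call a scion \emph{$\delta$-reliable} if for every $\eta>0$ there is a $C_\eta$ such that
\[
\p\big(\err(A,S_N^A)>\eta\big)\le C_\eta\,\delta(N)\qquad\text{for all $A$ and $N$.}
\]
A scion with rate $\delta$ is $\delta$-reliable, by Markov's inequality. Put
\[
\Phi(u)=u\,\log^{p-1}(e^p+1/u).
\]

\textbf{Theorem 2}: \textit{Consider the series}
\begin{equation}\label{series}
\sum_{j\ge1}\Phi\big(2^{2pj}\,\delta(2^j)\big).
\end{equation}
\begin{enumerate}
\item[(a)] \textit{If it converges, then for every $\delta$-reliable scion and every sequence $L_n=o(n)$,}
\[\E\sup_{|T|\le L_n}\|t_T-m\|^2\to0 .\]
\item[(b)] \textit{If it diverges, then for $m=0$ and $\varepsilon\sim\mathcal U[-\frac12,\frac12]$ there are a scion with rate $\delta$, a sequence $k_n\to\infty$, and data-dependent trees $T$ with at least $k_n$ points in every leaf, such that $\limsup_n\E[t_T(X)]>0$.}
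\end{enumerate}

Part (a) covers every splitting rule whose minimum leaf size diverges, however slowly, and needs no balance condition. Each feature of \eqref{series} reflects one freedom of the tree. It can place each of the $2p$ faces of a leaf in about $N=2^j$ ways. It can choose the proportions of the leaf, which gives the logarithm in $\Phi$. Finally, it can choose the size of the leaf, which gives the sum over $j$.

\subsubsection{Algorithm (D)}

With Algorithm (D), a bound on the mean error is enough. Since the purpose of the tree is to find leaves on which the problem is easier, we let the rate depend on the box.

\textbf{Theorem 3}: \textit{Let $0<\gamma_0\le\gamma_1<1$ and $b>1/(1-\gamma_1)$. Suppose that to each box $A$ belongs a function $r_A(N)=\rho_A(N+1)^{-\gamma_A}$, with $\rho_A>0$ and $\gamma_A\in[\gamma_0,\gamma_1]$, such that $\E\err(R,S_N^R)\le r_A(N)$ for all dyadic boxes $R\subseteq A$ and all $N\ge0$. Then, for $n\ge 2b-1$ and $1\le k\le n$,}
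\[
\E\sup_{|T|\le n/k}\ \sum_{A\in T}\frac1{r_A(k)}\int_A(\tilde t_T-m)^2\,d\lambda\ \le\ C,
\]
\textit{where $C$ depends only on $p,\gamma_0,\gamma_1$ and $b$. In particular, a scion with rate $r(N)=\rho(N+1)^{-\gamma}$, $\gamma\in[\gamma_0,\gamma_1]$, satisfies}
\begin{equation}\label{repair}
\E\sup_{|T|\le n/k}\|\tilde t_T-m\|^2\le C\,r(k).
\end{equation}

Up to the constant, \eqref{repair} is the bound sought in \cite{waltz}. The supremum is inside the expectation, so the tree may even be chosen after inspecting the fitted scions. Neither the number of groups nor the constant grows with $n$ or $k$.

\section{Examples}

\subsection{A scion that needs no repair}
Let the noise be bounded and $m$ be $1$-Lipschitz, and let the scion be least squares over all $1$-Lipschitz functions with values in $[0,1]$. This class has finite nets in the supremum norm. Hoeffding's inequality therefore gives $\p(\err(A,S^A_N)>\eta)\le C_\eta e^{-c_\eta N}$ on every box. By Theorem 2(a), the plain graft is consistent on any tree with $o(n)$ leaves.

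\subsection{The borderline}
If $\delta(N)=N^{-2p}(\log N)^{-1}(\log\log N)^{-a}$ for large $N$, the terms of \eqref{series} have order $j^{-1}(\log j)^{p-1-a}$. This guarantee therefore suffices exactly when $a>p$.

\subsection{Locally sparse setting}
Suppose that on each box $A$ the function $m$ is Lipschitz and depends on $s_A\ge1$ features, and that the scion adapts to this with $r_A(N)=\rho(N+1)^{-2/(2+s_A)}$. Then $\gamma_1=2/3$, so seven groups suffice. By Theorem 3, the worst error over all trees with leaf size at least $k$ and $s_A\le s$ in every leaf has expectation $O(k^{-2/(2+s)})$. The relevant features may differ from leaf to leaf.

\section{Conclusion and future work}

Consistency does not survive grafting, and neither does minimax optimality. Reliability in the sense of \eqref{series} does give a consistent graft, and Algorithm (D) preserves non-parametric polynomial rates. Three matters are left open. The critical exponent for CART on noise is determined only for $p=1$; for $p\ge2$, Theorems 1 and 2 place it between $1/(4p-2)$ and $2p$. Theorem 3 does not cover the parametric rate $\gamma=1$. Finally, the proofs use a uniform design in fixed dimension.

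\appendix
\section*{Appendix}

\subsection*{A maximal inequality for trees}

The function $\Phi$ is increasing and $\Phi(u)/u$ is non-increasing. Hence $\Phi$ is subadditive, and $\Phi(Cu)\le C\Phi(u)$ for $C\ge1$. Also, $\Phi(u)\le C_\theta u^\theta$ for $u\le1$ and $\theta<1$.

For disjoint sets $B_i$ and numbers $z_i\ge0$,
\begin{equation}\label{poisson}
\E\prod_i z_i^{N(B_i)}=\Big(1+\sum_i(z_i-1)\lambda(B_i)\Big)^n\le\prod_i e^{(z_i-1)n\lambda(B_i)} .
\end{equation}
The right side is the value for independent Poisson counts.

Every interval contains a dyadic interval of more than a quarter of its length. For each box $A$, fix a product $R$ of such intervals and call it the \emph{core} of $A$. Then $\lambda(A)\le4^p\lambda(R)$ and $A\subseteq R^+$, where $R^+$ is the sevenfold concentric enlargement of $R$, intersected with the cube.

A finite family of boxes is \emph{separable} if its members lie in distinct leaves of some tree. A \emph{pattern} is an ordered binary tree with a feature attached to each inner node. There are at most $(4p)^L$ patterns with $L$ leaves.

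\textbf{Lemma 1}: \textit{Let $1\le L\le 2^h$ and $y=2^h/L$. There are at most $\big(Cy\log^{p-1}(e+y)\big)^L$ separable families of $L$ dyadic boxes of level $h$.}

\textit{Proof.} Let $A$ be a box of volume $x2^{-h}$. It contains no dyadic box of level $h$ if $x<1$. If $x\ge1$, each side of such a box is between $1/x$ and $1$ times the corresponding side of $A$. So there are at most $(1+\log_2x)^{p-1}$ possible shapes, and at most $x$ boxes of each shape. For $1<\xi\le2$, the total is at most $Dx^\xi/\Gamma(\xi+1)$, where $D=C(\xi-1)^{-(p-1)}$.

Say that a tuple of boxes, indexed by the leaves of a pattern, \emph{fits} the pattern if at every inner node the boxes of the left subtree precede those of the right subtree in the attached feature. Every separable family can be ordered to fit some pattern: delete the cuts that have no member on one of their sides. We claim that at most
\[
D^Lx^{\xi L}/\Gamma(\xi L+1)
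\]
tuples of level-$h$ dyadic boxes inside $A$ fit a given pattern with $L$ leaves.

The case $L=1$ was just shown. Otherwise, let the two subtrees of the root have $L_1$ and $L_2$ leaves. Let $G(s)$ count the tuples that fit the left subtree and lie in the first fraction $s$ of $A$, measured in the feature of the root. If a left tuple ends at $s$, the right tuple lies in the remaining fraction $1-s$. By induction and integration by parts, the count is at most
\begin{align*}
\int_0^1\frac{D^{L_2}((1-s)x)^{\xi L_2}}{\Gamma(\xi L_2+1)}\,dG(s)
&=\frac{D^{L_2}x^{\xi L_2}}{\Gamma(\xi L_2)}\int_0^1(1-s)^{\xi L_2-1}G(s)\,ds\\
&\le\frac{D^Lx^{\xi L}}{\Gamma(\xi L_2)\Gamma(\xi L_1+1)}\int_0^1(1-s)^{\xi L_2-1}s^{\xi L_1}ds .
\end{align*}
Evaluating the beta integral proves the claim.

Now take $x=2^h$ and use $\Gamma(\xi L+1)\ge(L/e)^{\xi L}$. The number of families is at most $(4pD(ey)^\xi)^L$. Choose $\xi=1+1/\log(e+y)$. $\square$

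\textbf{Lemma 2}: \textit{Suppose that to each separable family $\mathcal F$ of level-$h$ dyadic boxes belongs an event $E_{\mathcal F}$, with $E_{\mathcal F}\subseteq E_{\mathcal F'}$ for $\mathcal F'\subseteq\mathcal F$ and $\p(E_{\mathcal F})\le u^{|\mathcal F|}$. Let $W$ be the largest size of a family whose event occurs, or $0$ if there is none. Then $\E W\le C2^h\Phi(u)$.}

\textit{Proof.} Put $z=2^h\Phi(u)$. For $L\ge z$ we have $y=2^h/L\le1/u$, and so $uy\log^{p-1}(e+y)\le z/L$. Lemma 1 gives $\p(W\ge L)\le(C_0z/L)^L$ for some $C_0\ge1$. For $L\ge2C_0z$ this is at most $C_0z2^{1-L}$. Summing over $L\ge1$ gives $\E W\le4C_0z$. $\square$

\subsection*{CART on noise}

Call a sequence $y_1,\dots,y_w$ \emph{$a$-low} if $y_1+\dots+y_i\le ai$ for all $i\le w$. Call it \emph{$a$-persistent} if it or its negative is $a$-low.

\textbf{Lemma 3}: \textit{For $a>0$, a sequence of $w\ge0$ independent standard normal variables is $a$-persistent with probability at most $C(a+(w+1)^{-1/2})$.}

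\textit{Proof.} The cases $w=0$ and $a>1$ are trivial. Shortening the sequence, we may assume $1\le w\le a^{-2}$. Let $q_i$ be the probability that $i$ such variables are $a$-low, and let $\Sigma_i$ be their sum. The Sparre Andersen identity \cite[XII.7]{feller} states that
\[
\sum_{i\ge0}q_iz^i=\exp\sum_{i\ge1}\frac{z^i}{i}\,\p(\Sigma_i\le ai),\qquad 0<z<1 .
\]
Take $z=e^{-1/w}$. Since $\p(\Sigma_i\le ai)\le\frac12+a\sqrt i$, the right side is at most $(1-z)^{-1/2}e^{a\sqrt{\pi w}}\le C\sqrt w$. The left side is at least $wq_w/e$. By symmetry, persistence has probability at most $2q_w$. $\square$

For the rest of this subsection, let $m=0$, $\varepsilon\sim N(0,1)$, $k\to\infty$ and $k=o(n)$. Let $T$ be the tree of Algorithm (C*) and $L=|T|$, so that $n/(2k)\le L\le n/k$.

For a cut with children $B$ and $B'$, put $\tau=(\bar Y_B+\bar Y_{B'})/2$. Call the cut \emph{calm} if $|\tau|\le\omega:=k^{-1/2}\log k$. The \emph{window} of $B$ consists of its
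\[
w_B=\min\{N(B)-k,\lfloor k/2\rfloor\}
\]
points nearest to the cut, in order of their distance from it.

Let $\Sigma_i$ be the sum of the first $i$ responses in the window. Moving these points to $B'$ gives an admissible cut. If the two fitted values are kept, the residual sum of squares changes by $2(\bar Y_B-\bar Y_{B'})(\Sigma_i-i\tau)$, and refitting can only lower it. As the cut was optimal, this change is non-negative for all $i\le w_B$. Since $\bar Y_B\ne\bar Y_{B'}$ almost surely,
\begin{equation}\label{window}
\text{the responses in each of the two windows of a calm cut are $\omega$-persistent.}
\end{equation}
This says nothing about a leaf with exactly $k$ points, so we must show that many leaves are larger. Fix $0<\kappa<1/(2p-1)$, and call a leaf $A$ \emph{roomy} if $N(A)\ge k+k^\kappa$.

\textbf{Lemma 4}: \textit{There is a $c>0$ for which the following hold.}
\begin{enumerate}
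\item[(i)] \textit{With probability tending to one, at most $CL/\sqrt{\log k}$ cuts are not calm, and at most $CL/\sqrt{\log k}$ leaves have $|\bar Y_A|>\omega$.}
\item[(ii)] \textit{With probability tending to one, at least $cL$ leaves are roomy. If $p=1$, all but $o_{\p}(L)$ leaves are roomy.}
\item[(iii)] \textit{All but $o_{\p}(L)$ leaves have volume at least $ck/n$.}
\end{enumerate}

\textit{Proof.} For (i) and (ii), condition on the design. A \emph{code} is a pattern together with leaf sizes in $[k,2k)$ that sum to $n$. It determines the points in each node and in each window. There are at most $(4pk)^L$ codes with $L$ leaves.

(i) For a fixed code, $\sum_AN(A)\bar Y_A^2$ is $\chi^2_L$. It therefore exceeds $8L\log k$ with probability at most $2^{L/2}k^{-2L}$. By a union bound over all codes and the Cauchy--Schwarz inequality, with probability tending to one,
\[
\sum_{A\in T}|\bar Y_A|\le L\sqrt{8\log k/k}.
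\]
This proves the claim about leaves.

List the leaves in the order of the pattern. The cuts correspond one-to-one to the gaps in this list, and the children of a cut are runs of consecutive leaves that abut its gap. Leaf sizes differ by a factor of at most two. So if a cut is not calm, the average of $|\bar Y_A|$ over one of its two runs exceeds $\omega/2$. By the weak $(1,1)$ Hardy--Littlewood inequality on $\mathbb Z$, there are at most $C\omega^{-1}\sum_A|\bar Y_A|\le CL/\sqrt{\log k}$ such gaps.

(ii) We first show that each point lies in at most $p$ windows. Otherwise, some point $x$ lies in the windows of two nodes $B'\subsetneq B$ that were created by cuts in the same feature. Say that the cut creating $B$ is its lower face. If the cut creating $B'$ is also its lower face, the sibling of $B'$ holds at least $k$ points of $B$ below $x$. If it is the upper face, $B'$ itself holds at least $\lfloor k/2\rfloor$ points below $x$. In both cases $x$ is outside the window of $B$, a contradiction.

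Finner's inequality \cite{finner} states that if events $E_i$ are functions of independent variables, and each variable enters at most $p$ of them, then $\p(\bigcap E_i)\le\prod\p(E_i)^{1/p}$. We apply it to the windows of a fixed code. By Lemma 3, the window of $B$ is $\omega$-persistent with probability at most $C(w_B+1)^{-1/2}\log k$. The $L-2$ inner nodes other than the root have $w_B+1\ge k/2$. A leaf with $d_A=N(A)-k$ has $w_A+1\ge(d_A+1)/2$.

There are at most $2^L$ choices for the set of cuts that are not calm. On the event in (i), omitting their windows costs a factor of at most $k^{CL/\sqrt{\log k}}$. Since $k\to\infty$ and $L\ge n/(2k)\to\infty$, \eqref{window} gives, uniformly over codes,
\[
\p\big(T\text{ has the given code and the event in (i) occurs}\big)\le k^{o(1)L}\prod_A\big(k(d_A+1)\big)^{-1/(2p)} .
\]
The sum of $(k(d+1))^{-1/(2p)}$ over $0\le d<k$ is at most $Ck^{1-1/p}$. Over $0\le d<k^\kappa$ it is at most $Ck^{-\theta}$, where $\theta=\frac{1-(2p-1)\kappa}{2p}>0$.

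Now sum over patterns, over the set of roomy leaves, and over leaf sizes. The probability that the event in (i) occurs and $T$ has $L$ leaves, at most $cL$ of them roomy, is at most
\[
k^{-L[\theta(1-c)-(1-1/p)c-o(1)]}.
\]
The bracket has a positive limit for small $c$, and for every $c<1$ if $p=1$. The sum over $L$ then tends to zero.

(iii) Fix a level $h$ and put $x=e7^pn2^{-h}/k$. Let $E_{\mathcal F}$ be the event that the boxes $R^+$, $R\in\mathcal F$, contain pairwise disjoint sets of $k$ sample points. A union bound gives
\[
\p(E_{\mathcal F})\le\big((7^pn2^{-h})^k/k!\big)^{|\mathcal F|}\le x^{k|\mathcal F|}.
\]
This event occurs for the level-$h$ cores of the leaves of $T$. If $x\le1/2$, Lemma 2 bounds their expected number by $C2^h\Phi(x^k)\le C(n/k)x^{k/2-1}$. The sum over these levels is $o(n/k)$. All other leaves have volume at least $ck/n$. $\square$

\subsection*{Proofs}

\textbf{Theorem 1}: Use Lemma 4 with $\beta<\kappa<1/(2p-1)$. For a sample of size $N\ge1$, put $w=\lfloor N^\beta\rfloor$ and $a=w^{-1/2}$. The sample has $2p$ \emph{ends}: for each feature and each side, the responses of the $w$ most extreme points, read from the outside inwards.

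We will flag certain samples, and set $\hat\mu\equiv1$ on flagged samples and $\hat\mu=\hat\mu_0$ on the others. Since $\hat\mu_0\ge0$, part (b) follows if the expected volume of the flagged leaves stays bounded away from zero. Note that for large $k$ and $k\le N<2k$, we have $w\le k^\kappa\le\lfloor k/2\rfloor$ and $a\ge\omega$.

(1) \textit{The case $p\ge2$.} Flag a sample if one of its ends is $a$-low. As $m\ge0$, the noise along that end is then $a$-low as well. Lemma 3, applied given the design, yields (a).

Now let $m=0$. By \eqref{window}, a roomy leaf created by a calm cut has an $a$-persistent end. A cut creates at most two leaves. So by Lemma 4, the leaves with an $a$-persistent end have total volume at least $c$, with probability tending to one. Negating all responses preserves both the tree and the law of the data, and each of these leaves is flagged either before or after the negation. The expected flagged volume is thus at least $c/2-o(1)$.

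(2) \textit{The case $p=1$.} Flag a sample if $2w\le N$, its mean response lies in $[-a,a]$, one end is $a$-low, and the other end is $a$-persistent. The two ends are independent given the design. For $m=0$, Lemma 3 bounds the probability of a flag by $Ca^2\le CN^{-\beta}$.

For general $m$, let $\bar m$ and $s$ be its mean and supremum on $A$. If $\bar m>2a$, the mean response lies in $[-a,a]$ with probability at most $e^{-cNa^2}\le e^{-cN^{1-\beta}}$, because $Y$ is sub-Gaussian. Suppose that $\bar m\le2a$. By the Lipschitz property, $m\ge s/2$ on a fraction at least $s/2$ of $A$, so $s\le\sqrt{8a}$. A flag forces the noise to be $a$-low at one end and $(a+s)$-persistent at the other. This has probability at most $Ca^{3/2}\le CN^{-3\beta/4}$, which proves (a).

Now let $m=0$. Each cut borders two leaves. By Lemma 4, all but $o_{\p}(L)$ leaves are roomy, lie between two calm cuts, and satisfy $|\bar Y_A|\le\omega$ and $\lambda(A)\ge ck/n$. Let $A$ be such a leaf. Each of its two cuts created a node $B\supseteq A$, whose window begins with the corresponding end of $A$. By \eqref{window}, both ends of $A$ are $a$-persistent. So $A$ is flagged either before or after negating the responses, and we conclude as in (1). $\square$

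\textbf{Proposition 1}: For $\gamma<1$, apply Theorem 1 with $\hat\mu_0=0$ and $\beta\ge\gamma$. For $\gamma>1$, use Lemma 4 with some $\kappa\in(0,1)$ such that $\kappa+\gamma>2$, and fix $\eta>0$.

Consider a run $S$ of $N\in[k,2k)$ consecutive observations, with at least $k$ observations on either side. Let $A'$ be the interval between its two neighbouring design points. Given all observations outside the run, $S$ is distributed as $S_N^{A'}$. Call the run \emph{suspect} if $\err(A',S)>\eta/2$ and, on each side, the next $\lfloor k^\kappa\rfloor$ responses, read away from the run, are $\omega$-persistent. By Markov's inequality and Lemma 3, this has probability at most $C_\eta k^{-\gamma-\kappa}$. There are at most $nk$ runs, so the expected number of suspect runs is $o(n/k)$.

Let $A$ be a leaf with error above $\eta$ that lies between two calm cuts and has two roomy neighbours. Cuts are midpoints, so $A\subseteq A'$ and $\lambda(A')\le2\lambda(A)$. Together with \eqref{window}, this makes the sample of $A$ a suspect run. By Lemma 4, only $o_{\p}(n/k)$ leaves have error above $\eta$.

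These leaves meet $o_{\p}(n)$ of the spacings of the design. The squared spacings have expected sum $2/(n+2)$, so by Cauchy--Schwarz these leaves have total length $o_{\p}(1)$. Errors are at most one, and hence $\limsup\E\|t_T\|^2\le\eta$. $\square$

\textbf{Theorem 2(a)}: Fix $\eta>0$, and call a leaf \emph{bad} if its error exceeds $\eta$. Fix a level $h$ with $\nu=n2^{-h}\ge2$, and define $j$ by $2^j\le\nu/2<2^{j+1}$. Let $E_{\mathcal F}$ be the event that, in some tree, every member of $\mathcal F$ is the core of a bad leaf. We bound its probability.

For a core $R$, divide each side into $\lceil\nu\rceil$ equal parts and extend this grid to $R^+$. Round a leaf $A$ with core $R$ inwards to an open grid box $A''$ and outwards to a closed grid box $A'$. For given $R$, at most $C\nu^{2p}$ pairs $(A'',A')$ arise. They satisfy
\[
\nu\le n\lambda(A'')\le7^p\nu,\qquad \lambda(A')/\lambda(A'')\le z:=(1+2/\nu)^p\le2^p .
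\]
If $A$ is bad and has sample $S$, then $\err(A',S)>2^{-p}\eta$.

Fix such pairs for the $L$ members of $\mathcal F$, with the $A_i''$ disjoint. If they arise from bad leaves of one tree, then there are disjoint subsamples $S_1,\dots,S_L$ such that $S_i$ lies in $A_i'$, $\err(A_i',S_i)>2^{-p}\eta$, and all other points avoid $\bigcup A_i''$. By a union bound over the index sets of the $S_i$, this has probability at most
\[
\sum_{N_0+\dots+N_L=n}\frac{n!}{N_0!\cdots N_L!}\Big(1-\sum_i\lambda(A_i'')\Big)^{N_0}\prod_{i=1}^L\lambda(A_i')^{N_i}C\delta(N_i)
\le\E\prod_{i=1}^LCz^{N(A_i'')}\delta\big(N(A_i'')\big),
\]
where $C$ depends on $\eta$. Insert $\delta(N)\le\delta(2^j)+2^{\nu/2}2^{-N}$, expand the product, and apply \eqref{poisson} to each term. Since $(z-1)n\lambda(A_i'')\le C$, the result is at most $\big(C\delta(2^j)+C(2/e)^{\nu/2}\big)^L$. Summing over the pairs, we find that Lemma 2 applies with
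\[
u=C2^{2pj}\big(\delta(2^j)+(2/e)^{2^j}\big).
\]

Different levels give different $j$. For $K\ge4$, the leaves whose cores have $\nu<K$ have total volume at most $4^pKL_n/n$. Errors are at most one, so
\[
\E\sup_{|T|\le L_n}\|t_T-m\|^2\le\eta+\frac{4^pKL_n}{n}+C\sum_{2^j>K/4}\Big[\Phi\big(2^{2pj}\delta(2^j)\big)+\Phi\big(2^{2pj}(2/e)^{2^j}\big)\Big].
\]
Let $n\to\infty$, then $K\to\infty$, and then $\eta\to0$. $\square$

\textbf{Theorem 2(b)}: Say that a non-empty sample $S$ \emph{fails} if the fractional part of the sum of its responses is below $\delta(|S|)$. Let the scion be $1$ on failing samples and $0$ otherwise. It has rate $\delta$. Of two different subsamples, one contains a response that the other lacks, and this response is uniform modulo $1$. So failures are pairwise independent given the design.

We treat sample sizes $n=2^{pH}$ with $H$ an integer, and use the trivial tree for all other $n$.

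(1) \textit{One scale.} Put $v_j=\min\{1,2^{2pj}\delta(2^j)\}$, so that $\sum\Phi(v_j)=\infty$. For a small constant $\theta>0$, let $l_j$ be the least integer such that
\[
\zeta_j:=2^{j-1-pl_j}\le\theta\,\Phi(v_j).
\]
Then $\zeta_j>2^{-p}\theta\Phi(v_j)$, so $\sum\zeta_j=\infty$. Write $\zeta_j=2^{-d}$. For small $\theta$ we have $\zeta_j\le\sqrt{v_j}/2$, and hence $d\ge c\log(e^p+1/v_j)$.

Suppose that $l_j\le H$, and let $Q$ be a dyadic cube with $n\lambda(Q)=2^{pl_j}$. The number of dyadic boxes $R\subseteq Q$ with $\lambda(R)=\zeta_j\lambda(Q)$, that is, with $n\lambda(R)=2^{j-1}$, is
\[
2^d\binom{d+p-1}{p-1}\ge\frac{c}{\theta v_j},
\]
where $c$ does not depend on $\theta$. Divide each such $R$ into $10^p$ cells by cutting every side into ten equal parts. Call $R$ \emph{regular} if each cell holds between half and twice its expected number of points. For large $j$, uniformly in $n$, Chebyshev's and Markov's inequalities show that at least half of the boxes $R$ are regular with probability at least $7/8$.

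Rescale a regular $R$ to the unit cube. Its \emph{candidates} are the boxes with all lower endpoints in $[0.1,0.2]$ and all upper endpoints in $[0.8,0.9]$. Each face can be moved independently across the points of a cell that is central in the other features. So the candidates cut out at least $c2^{2pj}$ different subsamples, each of size at most $2^j$. The smallest dyadic box containing such a subsample is $R$, so different $R$ give different subsamples.

If half of the boxes are regular, the expected number of failures among these subsamples, given the design, is therefore at least $c/\theta$. Fix $\theta$ so small that this is at least $8$. By pairwise independence and Chebyshev's inequality, a failure then occurs with probability at least $7/8$. Call $Q$ \emph{fertile} if it contains a regular $R$ with a failing candidate. We have shown that for large $j$, each $Q$ is fertile with probability at least $3/4$.

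(2) \textit{Many scales.} Among indices with the same $l_j$, the $\zeta_j$ are distinct powers of two, so the largest is at least half of their sum. Keep only that index. Next choose an integer $G$ with $2p\sum_{i\ge1}2^{-iG}\le1/4$, and keep only one residue class of $l_j$ modulo $G$, on which $\sum\zeta_j$ still diverges. Let $J_n$ be the set of remaining indices with $j\ge j_n$ and $l_j\le H$, where $j_n\to\infty$ so slowly that $s_n=\sum_{j\in J_n}\zeta_j\to\infty$.

Go through $J_n$ from large cubes to small ones, selecting boxes as follows. The \emph{walls} of a selected box are its $2p$ face hyperplanes, restricted to the cube in which it was selected. A cube of the current size is \emph{free} if it lies in no earlier selected box and no earlier wall meets its interior. In each free fertile cube, select one regular $R$ with a failing candidate.

By the choice of $G$, earlier walls meet the interiors of at most a quarter of the cubes at any stage. Let $V$ be the total volume selected in the end, and let $f_j$ be the fraction of cubes at stage $j$ that are not fertile. Then
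\[
V\ge\sum_{j\in J_n}\zeta_j\big(\tfrac34-V-f_j\big).
\]
Taking expectations gives $\E V\ge s_n(\frac12-\E V)$, so $\liminf\E V\ge\frac12$ along our sample sizes.

(3) \textit{The tree.} The selected boxes are separable, by induction from small cubes to large ones. Indeed, those selected in proper subcubes of $Q$ are separated by the cuts between subcubes and the induction hypothesis. If $Q$ has a box of its own, first cut along its walls. These cross none of the other boxes, and each remaining part holds a subfamily of a separable family.

Deleting superfluous cuts gives a tree with exactly one selected box in each leaf. If no box was selected, take the trivial tree. In each leaf, isolate the failing candidate by $2p$ further cuts. Every resulting leaf contains a cell of a regular box, and hence at least $c2^{j_n}\to\infty$ points. The graft equals $1$ on the candidates, whose total volume is at least $0.6^pV$. $\square$

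\textbf{Theorem 3}: For a dyadic box $R$, put $\varrho_R=\inf_{A\supseteq R}r_A(k)$. With $g(x)=x^{-\gamma_0}+x^{-\gamma_1}$, the hypothesis gives
\[
\E\err(R,S_N^R)\le\varrho_R\,g\Big(\frac{N+1}{k+1}\Big).
\]
Boxes with $\varrho_R=0$ have error zero almost surely and may be ignored. Fix a level $h$ and put $x=n2^{-h}/k$. Let $Z_{R,l}$ be the error on $R$ of the fit from group $l$, divided by $\varrho_Rg(x)$, and let $Z_R$ be the median of the $Z_{R,l}$. These variables do not depend on any tree.

(1) \textit{Error on a piece.} At every point, the median of the $2b-1$ fits lies between the smallest and the largest of any $b$ of them. Its squared error is thus at most the sum of theirs. Choose the $b$ fits with the smallest errors on $R$. If $R$ is a piece of the leaf $A$, this gives
\begin{equation}\label{piece}
\frac1{r_A(k)}\int_R(\tilde t_T-m)^2d\lambda\le b\,g(x)\,\lambda(R)\,Z_R .
\end{equation}

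(2) \textit{Joint tails.} Let $R_1,\dots,R_L$ be disjoint boxes of level $h$, and fix a group $l$. Given the numbers $N_i$ of its points in the $R_i$, its subsamples there are independent and distributed as $S^{R_i}_{N_i}$. The function
\[
(N+1)^{-\gamma}=\frac1{\Gamma(\gamma)}\int_0^\infty s^{\gamma-1}e^{-s}(e^{-s})^Nds
\]
is a positive mixture of exponentials. So by \eqref{poisson}, the expectation of $\prod_ig(\frac{N_i+1}{k+1})$ can only increase if the $N_i$ are replaced by independent Poisson variables with the same mean $\nu\ge n2^{-h}/(4b)$. For these, $\E(N_i+1)^{-\gamma}\le(\E(N_i+1)^{-1})^\gamma\le\nu^{-\gamma}$. Hence $\E\prod_iZ_{R_i,l}\le C^L$.

The event $Z_R>s$ requires $Z_{R,l}>s$ for $b$ values of $l$, and the groups are independent. A union bound over these values and Markov's inequality give
\[
\p(Z_{R_i}>s\text{ for all }i)\le(Cs^{-b})^L .
\]
Let $V_h(s)$ be the largest total volume of a separable family of level-$h$ boxes that all have $Z_R>s$. Fix $a$ with $1/(1-\gamma_1)<a<b$. By Lemma 2,
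\begin{equation}\label{tail}
\E V_h(s)\le C\Phi(s^{-b})\le Cs^{-a}\qquad\text{for }s\ge1 .
\end{equation}

(3) \textit{Volume of the pieces.} Choose $\theta\in(0,1)$ so small that $(1-\theta)(1-1/a)>\gamma_1$. An interval has at most two maximal dyadic subintervals of each length. By the count of shapes in Lemma 1, a leaf of volume $y2^{-h}$ has at most $2^p(1+\log_2y)^{p-1}\le Cy^\theta$ pieces of level $h$ if $y\ge1$, and none otherwise. By concavity, the level-$h$ pieces of a tree with at most $n/k$ leaves have total volume at most
\[
v(x):=\min\{1,Cx^{1-\theta}\}.
\]
They form a separable family, because within each leaf they are cells of a product grid.

(4) \textit{Summation.} By \eqref{piece}, the level-$h$ pieces of any such tree contribute at most
\[
b\,g(x)\int_0^\infty\min\{v(x),V_h(s)\}\,ds
\]
to the sum in the theorem. This bound does not depend on the tree. Splitting the integral at $s=v(x)^{-1/a}\ge1$ and using \eqref{tail}, we find that its expectation is at most
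\[
Cg(x)v(x)^{1-1/a}\le
\begin{cases}
Cx^{-\gamma_0} & \text{if } x\ge1,\\
Cx^{(1-\theta)(1-1/a)-\gamma_1} & \text{if } x<1.
\end{cases}
\]
As $h$ varies, $x$ runs through a geometric progression with ratio $1/2$. The sum over all levels is therefore bounded by a constant. $\square$

\end{document}
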